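# The Optimal Uplink Time of Non-Convex Distributed Minimax Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the least uplink time needed to find an $\epsilon$-stationary point of the worst-case mixture of $N$ smooth non-convex client losses, when a gradient from client $n$ takes time $c_n$ to upload and scalar loss reports are not charged. For every convex uncertainty set, we express the answer through the value $\Gamma$ of an explicit client sampling problem. Every randomized algorithm needs time $\Omega(\sum_n c_n+\Gamma L\Delta/\epsilon^2)$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. We match this bound up to a constant for comparable links, and up to the square root of the logarithm of their spread in general. For the worst-client objective, the bounds match for arbitrary links, and $\Gamma$ is of order $\|c\|_{3/2}$. With equal links, the optimal number of uploads is therefore $\Theta(N+N^{2/3}L\Delta/\epsilon^2)$, against $\Theta(N+N^{1/2}L\Delta/\epsilon^2)$ for the average loss. Total-variation robustness of constant radius carries the same penalty, whereas CVaR and chi-squared robustness of constant level carry none.**

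## I. INTRODUCTION

Standard federated learning (FL) minimizes a fixed average of local losses $f_1,\dots,f_N$. Agnostic FL [2] protects against changes in the client population by solving

$$\min_{w\in\mathbb R^d}\ \Phi(w):=\max_{p\in\mathcal P}\sum_{n=1}^N p_nf_n(w),\tag{1}$$

where $\mathcal P$ is a set of mixture weights.

Xu, Liang, Boudreau, and Sokun [1] asked how clients should be sampled in (1) when their links have different speeds. They add up the gradient upload times, and leave out the broadcasts and the scalar loss reports. Their sampling probabilities optimize a surrogate of a convergence bound for gradient descent ascent. This does not determine how much uplink time the problem itself requires. Moreover, their non-convex bound has a term that does not decay when the sampling probabilities stay away from one.

Two benchmarks frame the question. Let $B=L\Delta/\epsilon^2$. For the average loss, $\Theta(N+\sqrt N B)$ gradients are necessary and sufficient [3]–[5]. For (1), the prox-linear method with full participation uses $O(NB)$ gradients [6]. To our knowledge, the optimal dependence on $N$ was unknown in the model of [1], even for the full simplex and equal links.

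There are three obstacles: i) The worst-case weights can jump after a tiny model update, so tracking one aggregate gradient is insufficient. ii) The clients needed for an update depend on the update itself. iii) A lower bound must work for a prescribed $\mathcal P$, and cannot rely on hiding which client is worst, since loss reports reveal this for free. The contributions are as follows:

- We define a sampling problem with value $\Gamma=\Gamma(\mathcal P,c)$ and prove the lower bound $\Omega(\sum_nc_n+\Gamma B)$ for every $\mathcal P$ and $c$. It covers arbitrary adaptive randomized queries.
- We give an algorithm, SPAN-MINIMAX, with uplink time $O(\sum_nc_n+\sqrt H\,\Gamma B)$, where $H$ counts the dyadic ranges occupied by the link times. A variant attains the lower bound on the simplex for arbitrary links. Neither requires bounded gradients.
- We evaluate $\Gamma$ for common uncertainty sets. In particular, worst-client robustness multiplies the leading term by a factor of order $N^{1/6}$.

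Section II reviews related work, and Section III gives the model. Section IV presents the algorithms and bounds, which Section V evaluates. Section VI concludes. The main proofs are in the appendices.

## II. RELATED WORK

### A. Centralized and Distributed Minimax Optimization

Communication in agnostic FL has been reduced by local updates [7] and compression [8]. For convex losses, optimal round complexity is known [9], and value and gradient queries have been counted separately [10], [11]. Wu et al. [12] characterize general finite-sum nonconvex-concave problems up to a logarithm. Their rate is $N^{3/4}\epsilon^{-3}$ at high accuracy and is a worst case over dual domains. Variance-reduced prox-linear methods [13], [14] treat a convex function of an average of maps, but writing (1) in that form multiplies the component smoothness constants by $N$.

These works do not determine the non-convex upload complexity of a given uncertainty set.

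### B. Client Sampling and Variance Reduction

For fixed weights, importance-aware and cost-aware sampling are studied in [15]–[18]. The exponent $2/3$ appears in non-convex SVRG [19], but for averages it was improved to $1/2$ [3], [4]. Peng et al. [5] proved the latter optimal for individually smooth losses. We show that no such improvement exists for the maximum.

Our upper bound uses nested reference points, as in [20], and the barrier potential of Batson, Spielman, and Srivastava [21], which was applied to online row sampling in [22]. Our lower bound uses hidden directions, flat regions, and radial truncation from [23], [24]. Clock potentials and directions disclosed by individual components also appear in [12]. The new ingredients are a fixed-point argument that selects the clients needed for a step, and a construction that forces a prescribed sequence of worst-case weights in any $\mathcal P$.

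## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Federated Learning with Minimax Optimization

Unmarked norms are Euclidean, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Assumption 1** (Losses)**.** *Each $f_n:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $\Phi(0)-\inf\Phi\le\Delta$.*

**Assumption 2** (Weights)**.** *The set $\mathcal P$ is a compact convex subset of the probability simplex. Each client has positive weight in some $p\in\mathcal P$.*

As in [1], let $\Phi_{1/2L}(w)=\min_v\{\Phi(v)+L\|v-w\|^2\}$, with minimizer $\hat w$. We call $w$ *$\epsilon$-stationary* if $\|\nabla\Phi_{1/2L}(w)\|\le\epsilon$. By [25] and Danskin's theorem,

$$\nabla\Phi_{1/2L}(w)=2L(w-\hat w)=\sum_np_n\nabla f_n(\hat w)\tag{2}$$

for some $p$ attaining the maximum in $\Phi(\hat w)$.

### B. Client Sampling and Communication Overhead

The server knows $\mathcal P,c,L,\Delta,\epsilon$. It adaptively chooses a client $n$ and a point $w$, and requests one of two messages:

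- a *loss report* $f_n(w)$, which is not charged;
- an *upload* $\nabla f_n(w)$, which takes time $c_n>0$.

Since about $d$ reports approximate a gradient, some restriction is needed. An algorithm is *admissible* if its number of requests is bounded by $o(d)$ as $d\to\infty$ with the other parameters fixed. Our algorithms use a number of requests that is bounded independently of $d$.

Let $\tau^\star$ be the infimum of the worst-case expected total upload time over admissible algorithms that output an $\epsilon$-stationary point with probability at least $2/3$. The worst case is over all dimensions and all losses satisfying Assumption 1.

Write $c(S)=\sum_{n\in S}c_n$, $C=c([N])$, and $B=L\Delta/\epsilon^2\ge1$. Let $H$ be the number of distinct values of $\lfloor\log_2c_n\rfloor$.

## IV. CLIENT SAMPLING FOR OPTIMAL UPLINK TIME

### A. The Sampling Problem

Define

$$\textbf{P1:}\quad\Gamma=\inf_{q\in(0,1]^N}\Bigg\{\sum_nc_nq_n+\max_{p\in\mathcal P}\ \min\Big\{c(S):S\subseteq[N],\ \sum_{n\notin S}\frac{p_n^2}{q_n^2}\le1\Big\}\Bigg\}.$$

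Informally, $q_n$ is the rate at which client $n$ is refreshed, so its stored gradient has error of order $\epsilon/q_n$. The set $S$ is contacted on demand. The constraint says that the remaining weighted errors, if orthogonal, sum to a vector of norm $O(\epsilon)$.

We have $\Gamma\ge\min_nc_n>0$, because $S=\emptyset$ forces $q\ge p$. Also, if $q$ has objective value at most $G$, then splitting the sum over $S$ and its complement gives

$$\sum_n\min\{c_n,\lambda p_n^2/q_n^2\}\le G+\lambda\qquad(p\in\mathcal P,\ \lambda>0).\tag{3}$$

### B. Outline of SPAN-MINIMAX

Set $r=\epsilon/(100L\sqrt H)$ and $T=\lfloor20\Delta/(\epsilon r)\rfloor+1$. Choose $q$ with objective value at most $2\Gamma$, raise each entry to at least $1/T$, and round it up to a power of $1/2$. Then

$$\sum_nc_nq_n\le4\Gamma+\frac{2C}T,\qquad\sum_n\min\{c_n,\Gamma p_n^2/q_n^2\}\le3\Gamma\quad(p\in\mathcal P).\tag{4}$$

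Let $V$ be the span of all gradients uploaded so far, and let $x^\perp$ denote the projection of $x$ onto $V^\perp$. Round $t$ has three phases.

*Phase 1 (refresh).* Client $n$ uploads $\nabla f_n(w^{(t)})$ if $1/q_n$ divides $t$.

*Phase 2 (tracking).* For $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$. For each $n$ with $\ell(t)q_n<1$, define

$$\pi_{n,t}=\frac{(\ell(t)q_n)^{3/2}}5,\qquad b_{n,t}=\frac{\sqrt{\pi_{n,t}}}{2Lr\ell(t)}\Big(\nabla f_n(w^{(t)})-\nabla f_n(w^{(t-\ell(t))})\Big).$$

There is one list of such vectors for each value of $\lfloor\log_2c_n\rfloor$. The vector $b_{n,t}$ stays in its list during rounds $t,\dots,t+\ell(t)-1$. The server stores only its label. Before inserting it, the server estimates

$$\theta=\langle b_{n,t}^\perp,(R^2-2R)b_{n,t}^\perp\rangle,\qquad R=\Big(I-\sum_{b\text{ in the list}}b^\perp(b^\perp)^{\mathsf T}\Big)^{-1},\tag{5}$$

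to within $\pi_{n,t}/2$. If the estimate exceeds $\pi_{n,t}/2$, client $n$ uploads the two gradients in $b_{n,t}$.

*Phase 3 (descent).* At $w=w^{(t)}$, let $E$ have rows $E_n=\nabla f_n(w)^\perp$, and put

$$h(u)=\max_{p\in\mathcal P}\sum_np_n\big(f_n(w)+\langle\nabla f_n(w),u\rangle\big),\qquad m(u)=h(u)+\frac L2\|u\|^2.$$

Smoothness gives $\Phi(w+u)\le m(u)$. The candidate steps are

$$u=v+E^{\mathsf T}\lambda,\quad v\in V,\quad\|v\|\le r,\quad\|\lambda\|_1\le1/L,\quad c(\operatorname{supp}\lambda)\le3\Gamma.\tag{6}$$

The server estimates $\|u\|^2$ to within $r^2$ and $m(u)$ to within $\epsilon r/40$, uniformly over (6). A candidate *passes* if these estimates are at most $2r^2$ and $\Phi(w)-3\epsilon r/40$, respectively. Appendix A obtains all estimates from loss reports.

**Algorithm 1: SPAN-MINIMAX**

1. Set $w^{(0)}=0$ and $V=\{0\}$, with all lists empty.
2. **For** $t=0,\dots,T-1$:
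   - Collect the Phase 1 uploads.
   - Delete expired vectors. Test and insert the new vectors one at a time.
   - If no candidate in (6) passes, **return** $w^{(t)}$.
   - Choose a passing candidate, collect the gradients of $\operatorname{supp}\lambda$, and set $w^{(t+1)}=w^{(t)}+u$.
3. Return the current point if the loop ends, or if an upload would take the total time above $51C+103\Gamma T$.

### C. Convergence Analysis

**Theorem 1** (General upper bound)**.** *Under Assumptions 1 and 2, SPAN-MINIMAX returns an $\epsilon$-stationary point with probability at least $2/3$. Its uplink time is $O(C+\sqrt H\,\Gamma B)$, and its number of requests is polynomial in $N$ and $B$.*

*Proof.* See Appendix A. □

A simpler variant omits Phase 2 and samples clients one at a time, with probabilities proportional to $p_n/c_n$.

**Theorem 2** (Arbitrary links)**.** *Under Assumptions 1 and 2, there is an algorithm with success probability at least $2/3$, polynomially many requests in $N$ and $B$, and uplink time $O(C+\|c\|_{3/2}B)$, where $\|c\|_{3/2}=(\sum_nc_n^{3/2})^{2/3}$.*

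*Proof.* See Appendix B. □

### D. Optimality

**Theorem 3** (Lower bound)**.** *There is a universal constant $B_0$ such that, for every $\mathcal P$ satisfying Assumption 2, every $c$, and every $B\ge B_0$,*

$$\tau^\star=\Omega(C+\Gamma B).$$

*Proof.* See Appendix C. □

Thus $\tau^\star=\Theta(C+\Gamma B)$ for every uncertainty set whenever $H$ is bounded. This includes a bounded number of link types with arbitrarily different speeds.

## V. EVALUATION FOR COMMON UNCERTAINTY SETS

Throughout this section, $B\ge B_0$.

### A. The Worst Client

**Corollary 1.** *If $\mathcal P$ is the simplex, then $\tau^\star=\Theta(C+\|c\|_{3/2}B)$ for all link times.*

*Proof.* By Theorems 2 and 3, it suffices to show $\|c\|_{3/2}\le3G$ whenever some $q$ has objective value $G$ in P1. Taking $p$ to be the $n$th vertex forces $n\in S$ or $q_n=1$, so $c_n\le G$.

Let $A=\{n:3q_n\le\sqrt{c_n/G}\}$. If $c(A)>2G$, choose $A'\subseteq A$ with $2G<c(A')\le3G$, and put $p_n=c_n/c(A')$ on $A'$. Then $Gp_n^2/q_n^2\ge c_n$ on $A'$, contradicting (3) with $\lambda=G$. Hence $\sum_{n\in A}c_n^{3/2}\le2G^{3/2}$. The other clients contribute at most $3\sqrt G\sum_nc_nq_n\le3G^{3/2}$, and $5^{2/3}<3$. □

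**Remark 1.** *The exponent has a simple interpretation. A gradient can drift by about $k\epsilon$ in $k$ rounds, and $k^2$ orthogonal drifts of that size average to norm $\epsilon$. The worst-case weights can cycle through $k$ groups of $k^2$ clients, finding each group stale on return. Thus $N=k^3$ clients force about $k^2$ uploads per round.*

**Remark 2.** *The algorithm of Theorem 2 refreshes client $n$ at a rate of order $\sqrt{c_n/\|c\|_{3/2}}$, so slower clients are refreshed more often. This limits how many of them must be contacted when the weights move toward them.*

### B. Neighborhoods of the Uniform Mixture

**Corollary 2.** *Let $c_n=1$ and $\alpha,\delta\in(0,1]$. Then $\tau^\star=\Theta(N+\Gamma B)$, with the following orders of $\Gamma$.*

| Uncertainty set | Order of $\Gamma$ |
|---|---|
| Simplex | $N^{2/3}$ |
| CVaR: $p_n\le1/(\alpha N)$ | $\min\{\sqrt{N/\alpha},N^{2/3}\}$ |
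| Chi-squared: $N\sum_np_n^2\le1/\alpha$ | $\min\{\sqrt{N/\alpha},N^{2/3}\}$ |
| Total variation at most $\delta$ from uniform | $\sqrt N+(\delta N)^{2/3}$ |

*Proof.* For the upper bounds, $q_n=N^{-1/3}$ and $S=\{n:p_n>N^{-2/3}\}$ always give $\Gamma\le2N^{2/3}$. Taking $q_n=\max_{p\in\mathcal P}\|p\|$ and $S=\emptyset$ handles the middle rows. In the last row, $p_n\le1/N+\nu_n$ with $\nu_n\ge0$ and $\sum_n\nu_n\le\delta$. With $k=(\delta N)^{2/3}$, take $S=\{n:\nu_n>\delta/k\}$ and $q_n^2=\min\{1,2/N+2\delta^2/k\}$.

For the lower bounds, suppose a permutation-invariant $\mathcal P$ contains a vector with $k$ entries at least $a/k$. Let $q$ have objective value $G$. At least $N/2$ clients have $q_n\le2G/N$, and we can place at least $k/2$ of the large entries on them. If $G<k/4$, at least $k/4$ of these lie outside $S$, so $a^2N^2\le16kG^2$. Therefore

$$\Gamma\ge\tfrac14\min\{k,aN/\sqrt k\}.$$

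For the middle rows use $a=1$ and $k=\lceil\max\{\alpha N,N^{2/3}\}\rceil$. The simplex is the case $\alpha=1/N$. For the last row use $(a,k)=(1,N)$ and $(\delta,\lceil(\delta N)^{2/3}\rceil)$. □

The case $\alpha=1$ recovers the known rate for the average loss [3]–[5].

## VI. CONCLUSION

The sampling problem P1 governs the uplink time of smooth non-convex minimax FL. The characterization is tight up to constants for every uncertainty set with boundedly many link types, and for the simplex with arbitrary links. In the remaining cases, a gap of at most $\sqrt H$ is left open.

The results concern uplink time with exact responses and unconstrained models. The algorithms use many loss reports and broadcasts, so they are relevant when $d$ is large and the downlink is cheap. Phase 3 may require exponential server computation, whereas the variant in Theorem 2 solves only bilinear games over convex sets. Compressed gradient messages are outside the model.

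## APPENDIX A
## PROOF OF THEOREM 1

We first assume that all estimates have their stated accuracy. Every accepted step then satisfies

$$\|u\|\le2r,\qquad\Phi(w+u)\le\Phi(w)-\epsilon r/20.\tag{7}$$

In particular, $\|b_{n,t}\|^2\le\pi_{n,t}\le1/5$.

**Lemma 1.** *If $w$ is not $\epsilon$-stationary and $0<\rho\le\epsilon/(2L)$, then some $u^*$ of norm $\rho$ satisfies $h(u^*)\le\Phi(w)-\epsilon\rho/4$.*

*Proof.* Let $D=\|\hat w-w\|>\epsilon/(2L)$. Then $h(\hat w-w)\le\Phi(\hat w)+LD^2/2\le\Phi(w)-LD^2/2$. Scale $\hat w-w$ to length $\rho$, using convexity of $h$ and $h(0)=\Phi(w)$. □

**Lemma 2.** *Every list always satisfies $\sum_bb^\perp(b^\perp)^{\mathsf T}\prec I$. The number of its vectors that trigger an upload is at most $12\sum\pi_{n,t}$, where the sum is over its insertions.*

*Proof.* We argue by induction, using the potential $\phi=\operatorname{tr}(R-I)\ge0$, which starts at zero. Deletions preserve the matrix inequality and do not increase $\phi$.

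Adding a unit vector $e\perp V$ to $V$ also preserves the inequality. By block inversion, it replaces $R$ with

$$R-\frac{Ree^{\mathsf T}R}{e^{\mathsf T}Re}+ee^{\mathsf T}.$$

Thus $\phi$ changes by $1-e^{\mathsf T}R^2e/e^{\mathsf T}Re$, which is nonpositive since $R\succeq I$.

For an arriving vector $b$ with parameter $\pi$, put $\alpha=\langle b^\perp,Rb^\perp\rangle$ and $\beta=\|Rb^\perp\|^2$, so $\theta=\beta-2\alpha$. If $b$ triggers an upload, then $\beta>2\alpha$. Adding $b$ to $V$ lowers $\phi$ by at least one, and inserting it into the list afterward has no effect.

Otherwise, $\beta\le2\alpha+\pi$ and $\alpha\le\sqrt{\beta\pi}$. These give $\sqrt\beta\le(1+\sqrt2)\sqrt\pi$, hence $\beta\le6\pi$ and $\alpha<1/2$. By the Sherman–Morrison formula, insertion preserves the inequality and raises $\phi$ by $\beta/(1-\alpha)\le12\pi$. Summing the changes proves the count. □

**Lemma 3.** *After Phase 2, every $a\in\mathbb R^N$ satisfies $\|E^{\mathsf T}a\|\le7Lr\sqrt H\,(\sum_na_n^2/q_n^2)^{1/2}$.*

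*Proof.* Fix a unit vector $e\perp V$. By the binary expansion of $t$, the gradient differences currently listed for client $n$ telescope to its current gradient minus its last Phase 1 gradient. The latter lies in $V$. The lengths $\ell$ of these differences are distinct powers of two below $1/q_n$, so $\sum_\ell\sqrt{\ell q_n}\le1+\sqrt2$. Cauchy–Schwarz gives

$$q_n^2\langle E_n,e\rangle^2\le20(1+\sqrt2)L^2r^2\sum_{\text{listed }b_{n,t'}}\langle b_{n,t'},e\rangle^2.$$

Summing over $n$ and applying Lemma 2 to the $H$ lists yields $\sum_nq_n^2\langle E_n,e\rangle^2\le49L^2r^2H$. A second application of Cauchy–Schwarz completes the proof. □

**Lemma 4.** *If $w^{(t)}$ is not $\epsilon$-stationary, then some candidate passes.*

*Proof.* For $p\in\mathcal P$, define

$$\tilde p_n=\min\{p_n,q_n\sqrt{c_n/\Gamma}\},\qquad u(p)=-\frac1L\Big(\sum_np_n\nabla f_n(w)-E^{\mathsf T}\tilde p\Big).$$

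By (4), $\sum_n\tilde p_n^2/q_n^2\le3$ and $c(\operatorname{supp}(p-\tilde p))\le3\Gamma$. Lemma 3 gives $\|E^{\mathsf T}\tilde p\|\le\epsilon/8$. Moreover, $u(p)=v+E^{\mathsf T}\lambda$ with $v\in V$ and $\lambda=-(p-\tilde p)/L$.

Map $p$ to the set of maximizers in $h(u(p))$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $p$. At $u_0=u(p)$,

$$E^{\mathsf T}\tilde p=\sum_np_n\nabla f_n(w)+Lu_0\in\partial m(u_0).$$

Strong convexity of $m$, followed by Lemma 1 with $\rho=\epsilon/(4L)$, gives

$$m(u_0)\le\min m+\frac{\epsilon^2}{128L}\le\Phi(w)-\frac{\epsilon^2}{32L}+\frac{\epsilon^2}{128L}\le\Phi(w)-\frac{\epsilon^2}{64L}.$$

If $\|u_0\|\le r$, take $u=u_0$. Otherwise, the arithmetic–geometric mean inequality gives $h(u_0)\le\Phi(w)-\epsilon\|u_0\|/6$. Then $u=ru_0/\|u_0\|$ has $m(u)\le\Phi(w)-\epsilon r/6+Lr^2/2$. In both cases $u$ has the form (6), with $\|u\|\le r$ and $m(u)\le\Phi(w)-\epsilon r/10$. It therefore passes. □

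*Uplink time.* Phase 1 costs at most $C+T\sum_nc_nq_n$. At most $T/\ell$ rounds have $\ell(t)=\ell$, so $\sum_t\pi_{n,t}\le Tq_n/2$. Each Phase 2 trigger sends two gradients, and link times within a list differ by a factor below two. By Lemma 2, Phase 2 costs at most $24T\sum_nc_nq_n$. Phase 3 costs at most $3\Gamma T$.

By (4), the total is at most $51C+103\Gamma T=O(C+\sqrt H\,\Gamma B)$. By (7), $T$ steps are impossible. The algorithm therefore stops because no candidate passes, and Lemma 4 shows that its output is $\epsilon$-stationary.

*Obtaining the estimates.* Two reports at distance $\nu$ give a unit directional derivative with error at most $L\nu/2$. Directional derivatives are thus available to any prescribed accuracy. Since $\dim V\le4NT$, polynomially many reports give the projections of all current gradients onto $V$ to any prescribed accuracy.

For a fresh standard Gaussian vector $g$, the product $\langle x,g^\perp\rangle\langle y,g^\perp\rangle$ has mean $\langle x^\perp,y^\perp\rangle$ and variance at most $2\|x^\perp\|^2\|y^\perp\|^2$. Apply this to the vectors $b_{n,t}$ and $\nabla f_n(w)/(Lr)$, whose projections onto $V^\perp$ have norms at most $1$ and $2T$. By Chebyshev's inequality, polynomially many reports estimate the inner products of these projections with any inverse-polynomial error and failure probability.

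This suffices for Phase 3, since

$$\|u\|^2=\|v\|^2+\lambda^{\mathsf T}EE^{\mathsf T}\lambda,\qquad\langle\nabla f_n(w),u\rangle=\langle\nabla f_n(w),v\rangle+(EE^{\mathsf T}\lambda)_n.$$

For Phase 2, let the projected list vectors be the columns of $Y$. With $G=Y^{\mathsf T}Y$ and $a=Y^{\mathsf T}b^\perp$,

$$\theta=a^{\mathsf T}(I-G)^{-1}G(I-G)^{-1}a-\|b^\perp\|^2.$$

Here $\|(I-G)^{-1}\|\le1+\phi\le1+3NT$ and $\pi_{n,t}\ge T^{-3/2}/5$. Inverse-polynomial accuracy again suffices. A union bound over the first inaccurate estimate completes the proof. □

## APPENDIX B
## PROOF OF THEOREM 2

Set $\Lambda=\|c\|_{3/2}$, $r=\epsilon/(16L)$, $T=\lfloor16\Delta/(\epsilon r)\rfloor+1$, and $k_n=\lceil\sqrt{\Lambda/c_n}\rceil$. Start at the origin. In round $t=0,1,\dots$, client $n$ uploads its gradient at the current point $w$ if $k_n$ divides $t$. The server then repeats the following steps.

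1. Estimate the projection of each $\nabla f_n(w)$ onto $V$ to within $\epsilon/32$ by finite differences. Using these estimates in $h$, compute a saddle point $(v,p)$ over $\{v\in V:\|v\|\le r\}\times\mathcal P$.
2. If its value is at most $\Phi(w)-\epsilon r/8$, move to $w+v$ and end the round.
3. Otherwise, let $U$ contain the clients with $p_n>0$ that have not uploaded in this round. If $U$ is empty, return $w$. If not, draw $n\in U$ with probability proportional to $p_n/c_n$ and upload its gradient.

Each move lowers $\Phi$ by at least $\epsilon r(1/8-1/32)-Lr^2/2=\epsilon r/16$, so there are at most $T$ rounds. Periodic uploads cost at most $C+T\sum_nc_n/k_n\le C+\Lambda T$.

Consider a round in which $w$ is not $\epsilon$-stationary, and fix $u^*$ from Lemma 1 with $\rho=r$. Whenever Step 2 fails, testing $p$ against $u^*$ and against its projection $\Pi_Vu^*$ gives

$$\sum_{n\in U}p_n\langle E_n,u^*\rangle\le-\frac{3\epsilon r}{32}\le-Lr^2.$$

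Hence $U$ is nonempty, and $\sum_{n\in U}p_n\langle E_n,u^*\rangle^2\ge L^2r^4$.

We have $\|E_n\|\le Lr(k_n-1)\le Lr\sqrt{\Lambda/c_n}$. An upload from $n$ therefore raises $\|\Pi_Vu^*\|^2$ by at least $c_n\langle E_n,u^*\rangle^2/(\Lambda L^2r^2)$. With $Z=\sum_{n\in U}p_n/c_n$, a draw has conditional expected gain at least $r^2/(\Lambda Z)$ and conditional expected cost at most $1/Z$. The total gain is at most $r^2$, so the expected sampling cost of this round is at most $\Lambda$.

Finally, draw an independent budget uniformly from $[0,3\Lambda T]$. Return the current point if a sampled upload would take the cumulative sampling cost above this budget. In the run without a budget, non-stationary rounds have expected total sampling cost at most $\Lambda T$. The budget thus expires in such a round with probability at most $1/3$. The total time is at most $C+4\Lambda T$. □

## APPENDIX C
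## PROOF OF THEOREM 3

Notation introduced in this appendix is local. We first extract a hard sequence of weights from P1, and then build losses that force an algorithm to follow it.

### A. A Hard Schedule

A *schedule of length $T$* consists of weights $p^t\in\mathcal P$ for $t\in\mathbb Z$, integers $k_n\ge1$, and heights defined as follows. An *item* $i$ is a client $n_i=n$ together with a window $I_i=\{jk_n+1,\dots,(j+1)k_n\}$, $j\in\mathbb Z$, that meets $[T]$. It has a height $\kappa_i\in[0,k_n]$. Let $I_i^+$ be $I_i$ extended by $2k_n$ integers on each side.

For $t\in[T]$, put $a_{t,i}=\kappa_ip^t_{n_i}$ if $t\in I_i$, and $a_{t,i}=0$ otherwise. With $\sigma=10^{-6}$, the schedule has *price* $G$ if

$$\sum_{i:\,t\in I_i^+}(\kappa_ip_{n_i}^t)^2\le1\ \ (t\in\mathbb Z),\qquad\sum_ta_{t,i}^2\le\frac{c_{n_i}}G\ \ (\text{all }i),\qquad\sum_{t,i}a_{t,i}^2\ge\sigma T.\tag{8}$$

**Lemma 5.** *There is a schedule of length one and price $C$. For every $T\ge1$, there is a schedule of length $T$ and price $\Gamma$.*

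*Proof.* By convexity, $\mathcal P$ contains a positive vector $p$. For the first claim take $p^t=p$, $\kappa_n=\sqrt{c_n/C}/p_n$, and $k_n=\lceil\kappa_n\rceil$.

For the second, let $\psi_n(q_n,p_n)=\min\{1,\Gamma p_n^2/(c_nq_n^2)\}$. Every $q$ admits a $p\in\mathcal P$ with

$$\sum_nc_n\big(q_n+\psi_n(q_n,p_n)\big)\ge\Gamma.\tag{9}$$

Otherwise, $S=\{n:\psi_n=1\}$ would be feasible for every $p$ and would give an objective value below $\Gamma$ in P1.

Choose $\bar q$ with objective value at most $2\Gamma$, and let $Q=\prod_n[\bar q_n/16,1]$. The function $p_n^2/(p_n+q_n\sqrt{c_n/\Gamma})^2$ is continuous on $Q\times\mathcal P$, is convex in $q_n$, and lies between $\psi_n/4$ and $\psi_n$. Substitute it for $\psi_n$ in (9) and apply the minimax theorem. This gives a distribution $\mu$ on $\mathcal P$ such that

$$\sum_nc_n\big(q_n+e_n(q_n)\big)\ge\Gamma/4\quad(q\in Q),\qquad e_n(q_n):=\mathbb E_\mu\psi_n(q_n,p_n).$$

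Let $q_n$ be the smallest number in $[\bar q_n/16,1]$ with $e_n(q_n)\le q_n$, and abbreviate $e_n=e_n(q_n)$. By continuity, $q_n=\bar q_n/16$ or $q_n=e_n$. Hence $\Gamma/4\le\Gamma/8+2\sum_nc_ne_n$. Together with (3) for $\bar q$, this gives

$$\sum_nc_ne_n\ge\Gamma/16,\qquad\sum_nc_n\psi_n(q_n,p_n)\le768\Gamma\quad(p\in\mathcal P).\tag{10}$$

Set $k_n=\lceil1/q_n\rceil$, so that $k_ne_n\le2$. Draw the $p^t$ independently from $\mu$, and for an item of client $n$ set

$$\kappa_i^2=\frac1{3840}\min\Bigg\{\frac1{q_n^2},\ \frac{c_n}{\Gamma\sum_{t\in I_i^+}(p_n^t)^2}\Bigg\},$$

where division by zero gives $+\infty$. The second condition in (8) is immediate. For $t\in I_i^+$, we have $(\kappa_ip_n^t)^2\le c_n\psi_n(q_n,p_n^t)/(3840\Gamma)$. Each $t$ belongs to at most five enlarged windows per client, so (10) gives the first condition.

For $t\in I_i\cap[T]$, exchangeability within $I_i^+$ gives

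$$\begin{aligned}\mathbb Ea_{t,i}^2&=\frac{c_n}{19200k_n\Gamma}\,\mathbb E\min\Big\{1,\sum_{t'\in I_i^+}\psi_n(q_n,p_n^{t'})\Big\}\\&\ge\frac{c_n\big(1-(1-e_n)^{k_n}\big)}{19200k_n\Gamma}\ge\frac{c_ne_n}{57600\Gamma}.\end{aligned}$$

Here we used $\min\{1,\sum\psi\}\ge1-\prod(1-\psi)$, independence, and $k_ne_n\le2$. By (10), the third condition in (8) holds in expectation, and hence for some realization. □

### B. The Losses

Fix a schedule of length $T$ and price $G$. We use the following auxiliary functions.

- The step $\chi$ is zero on $(-\infty,0]$ and one on $[1,\infty)$, with $\chi'(u)=4\min\{u,1-u\}$ on $[0,1]$.
- The ramp $\varphi(u)=32\chi((u+3)/8)$ satisfies $\varphi'\ge4$ on $[-1,3]$.
- The functions $\beta_t(s)=\chi((s-t+2)/2)-\chi((s-t+1)/2)$, $t\in\mathbb Z$, are nonnegative and sum to one. Each vanishes outside $(t-2,t+1)$ and is at least $1/2$ on $[t-1,t]$.
- In any dimension, let $\rho_R(v)=R\,\omega(\|v\|/R)v/\|v\|$, where $\omega(a)=\int_0^a\min\{1,(3-u)_+/2\}\,du$. This map is the identity for $\|v\|\le R$ and has norm at most $\min\{\|v\|,2R\}$. Its Jacobian is symmetric, has eigenvalues in $[0,1]$, and is $O(1/R)$-Lipschitz.

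The variables are a clock $s\in\mathbb R$, vectors $x,y$ indexed by items, and *links* $z\in\mathbb R^T$. For the item in window $j$ of client $n$, define

$$K_i(s)=\kappa_i\,\chi(s/k_n-j+1)\,\chi(j+2-s/k_n).$$

At each $s$, at most three items per client have $K_i(s)\ne0$. Let $p(s)=\sum_t\beta_t(s)p^t\in\mathcal P$ and $a_i(s)=K_i(s)p_{n_i}(s)$. Since $K_i(s)\beta_t(s)\ne0$ implies $t\in I_i^+$, (8) gives

$$\|a(s)\|\le1,\qquad\|a'(s)\|+\|a''(s)\|=O(1),\qquad a_i(s)\ge a_{t,i}/2\ \text{ on }[t-1,t].\tag{11}$$

Second derivatives are understood almost everywhere.

Set $\eta=\sqrt\sigma/16$. Universal constants $\delta\in(0,1)$ and $A>0$ are chosen below. Write $\zeta_t=z_t/\delta$, with the conventions $\zeta_t=3$ for $t\le0$ and $\zeta_t=0$ for $t>T$. For $t\in[T]$, define

$$\begin{aligned}m_t(x)&=\sum_{i:\,a_{t,i}>0}a_{t,i}^2\Big[1-\chi\Big(\frac{8x_i}{\eta a_{t,i}}-1\Big)\Big],\\\gamma_t&=\chi(2\beta_t(s))\,\chi(2-4m_t(x)/\sigma),\\D_t&=\gamma_t\,\chi(\zeta_{t-1}-1)+\chi(\zeta_{t+1}-1).\end{aligned}$$

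The gate $\gamma_t$ is zero if $m_t\ge\sigma/2$. It is one if $s\in[t-1,t]$ and $m_t\le\sigma/4$. Let

$$g_1=-\delta^2\sum_{t=1}^TD_t\varphi(\zeta_t),\qquad g_2=A\int_0^s\Big[1-2\sum_{t\in\mathbb Z}\chi(\zeta_t-2)(1-|u-t|)_+\Big]du.$$

The losses are

$$f_n=\sum_{i:\,n_i=n}K_i(s)\rho_{5k_n}(y_i-\eta x_i)-\langle a(s),\rho_5(y)\rangle+\frac{\|x\|^2+\|y\|^2+\|z\|^2}2+g_1+g_2.\tag{12}$$

Only the first sum depends on the client. Its large slopes are switched on slowly enough to preserve smoothness. The variable $y$ ties the worst-case weights to $p(s)$, and the links prevent the clock from skipping stages.

**Lemma 6.** *There are universal $\delta,A$, and $\epsilon_0\in(0,\delta/2]$ with the following properties. The losses (12) are $O(1)$-smooth, and $\Phi(0)-\inf\Phi=O(T)$. If $p$ attains the maximum in $\Phi$ at a point where $\|\sum_np_n\nabla f_n\|\le\epsilon_0$, then $\zeta_T>2$ there.*

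*Proof.* We have $\|\nabla m_t\|\le16/\eta$ and $\|\nabla^2m_t\|\le256/\eta^2$. At most three gates are nonzero at any $s$. We can therefore choose $\delta$ so that $\|\nabla_xg_1\|\le\eta^2/2$ everywhere. Put $\epsilon_0=\min\{\eta^2,\delta\}/2$, and consider a point and a maximizer $p$ as in the statement.

*Step 1: the current gate is open.* Write $a=a(s)$ and $\bar a=\nabla\rho_5(y)a$. Let $b_i=K_i(s)p_{n_i}$ and $\bar b_i=b_i\rho'_{5k_{n_i}}(y_i-\eta x_i)\in[0,k_{n_i}]$. The derivatives in $x$ and $y$ give

$$x=\eta\bar b+e_x,\qquad y=\bar a-\bar b+e_y,\qquad\|e_x\|,\|e_y\|\le\eta^2.$$

Thus $|y_i-\eta x_i|\le5k_{n_i}$. The scalar truncations are inactive, and $\bar b=b$.

Comparing the maximizer $p$ with $p(s)$ gives $\langle b-a,y-\eta x\rangle\ge0$. Equivalently, $\langle b-a,b-a^\circ\rangle\le0$, where $a^\circ=(\bar a+e_y-\eta e_x)/(1+\eta^2)$. Hence

$$\|b-a\|\le\|a^\circ-a\|.\tag{13}$$

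This first yields $\|b\|\le3+2\eta^2$ and $\|y\|\le5$, so $\bar a=a$. Then (13) yields $\|b-a\|\le3\eta^2$, and therefore $\|x/\eta-a\|\le2\eta$.

Suppose $s\in[t-1,t]$ with $t\in[T]$. An item contributing to $m_t$ has $x_i<\eta a_{t,i}/4$, so $a_i-x_i/\eta>a_{t,i}/4$ by (11). It follows that $m_t\le64\eta^2=\sigma/4$, and $\gamma_t=1$.

*Step 2: adjacent links agree.* Every contribution of $g_1+g_2$ to a derivative in $z$ is nonpositive. Thus, for all $t\in[T]$,

$$\zeta_t\ge D_t\varphi'(\zeta_t)-1/2.$$

In particular, $\zeta_t\ge-1/2$, and $D_t\ge1$ implies $\zeta_t>3$.

Let $s\in[t-1,t]$. If $\zeta_{t-1}\ge2$, then $D_t\ge1$ by Step 1, so $\zeta_t>3$. If $\zeta_t\ge2$, then $\zeta_{t-1}\ge3$, either because $D_{t-1}\ge1$ or by convention. Consequently, $\zeta_{t-1}$ and $\zeta_t$ are both below two or both at least three.

*Step 3: the clock has a large derivative.* Step 2 gives $|\partial_sg_2|=A$ for $s\in[0,T]$. The same holds for $s\le0$, and for $s\ge T$ if $\zeta_T\le2$. All other contributions to $\sum_np_n\partial_sf_n$ are bounded by a universal $A_0$ independent of $A$. This follows from (11), $|K_i'|\le2$, $|y_i-\eta x_i|\le6$, and the bound of three active items per client and three active gates. Taking $A=A_0+1$ forces $\zeta_T>2$.

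*Step 4: smoothness and gap.* With $k=k_n$, the function $K_i$ and its first two derivatives are $O(k)$, $O(1)$, and $O(1/k)$. The same holds for $\rho_{5k}$. The first sum in (12) therefore has Hessian $O(1)$. So does the second term, by (11).

The gate terms of $g_1$ have bounded Hessians, and at most three are active. Its other terms form a nearest-neighbor chain with bounded second derivatives. The Hessian of $g_2$ has a bounded diagonal, and its only other nonzero entries are bounded and couple $s$ to at most two links. This proves smoothness.

Finally, $\Phi(0)\le0$, $g_1\ge-64\delta^2T$, and $g_2\ge-A(T+1)$. Testing $\Phi$ with $p(s)$ gives

$$\Phi\ge-\|y-\eta x\|-\|y\|+\tfrac12(\|x\|^2+\|y\|^2)-O(T)\ge-O(T).\qquad\square$$

### C. Hiding the Coordinates

Let $\xi=(x,z)$ have $J$ coordinates, and write $f_n=\tilde f_n+\|\xi\|^2/2$. The partial derivatives of all $\tilde f_n$ in $\xi$ are globally bounded in absolute value, say by $R-1$. For each $j\in[J]$, introduce a block $v_j\in\mathbb R^D$ and an independent uniform unit vector $u_j\in\mathbb R^D$. Define

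$$F_n(s,y,v)=\tilde f_n(s,y,\xi)+\frac12\sum_j\|v_j\|^2,\qquad\xi_j=\langle u_j,\rho_R(v_j)\rangle.$$

The map $v\mapsto\xi$ is 1-Lipschitz. Its curvature adds a block-diagonal Hessian of norm $O(1)$, by the choice of $R$. Hence the $F_n$ are $L_0$-smooth for a universal $L_0\ge1$. The difference $F_n-f_n$ is nonnegative, independent of $n$, and zero at the origin. The gap thus remains $O(T)$, and the maximizing weights are unchanged. Also,

$$\nabla_{v_j}F_n=v_j+(\partial_{\xi_j}\tilde f_n)\,\nabla\rho_R(v_j)u_j.\tag{14}$$

If $\|\sum_np_n\nabla F_n\|\le\epsilon_0$, then (14) gives $\|v_j\|\le R$ for every $j$. Projecting each block onto $u_j$ then gives $\|\sum_np_n\nabla f_n\|\le\epsilon_0$. By (2) and Lemma 6, every $\epsilon_0$-stationary point lies within $\epsilon_0/(2L_0)<\delta$ of a point with $\zeta_T>2$. Therefore

$$\text{every }\epsilon_0\text{-stationary point has }\zeta_T>1.\tag{15}$$

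**Lemma 7.** *Suppose an admissible algorithm finds an $\epsilon_0$-stationary point of each such instance with probability at least $2/3$. For large $D$, its expected uplink time on some instance is at least $\sigma GT/12$.*

*Proof.* An upload from client $n$ at clock $s$ *reveals* the at most three items of $n$ with $K_i(s)\ne0$. The *remaining mass* of stage $t$ is the sum of $a_{t,i}^2$ over unrevealed items. Link $t$ is revealed as soon as all stages $1,\dots,t$ have remaining mass below $\sigma/2$.

Let $\nu>0$ be the minimum of $\delta$ and all positive numbers $\eta a_{t,i}/8$. A request is *quiet* if $|\xi_j|<\nu$ for every coordinate that was unrevealed before it. Treat the output as a final loss request.

At a quiet request, $g_1+g_2$ has zero derivative in every previously unrevealed coordinate. For items, this follows from the flat region of $m_t$. For links, let $t^*$ be the first unrevealed one. Then $m_{t^*}\ge\sigma/2$, and $\zeta_t<1$ for all $t\ge t^*$. For these $t$, we get $D_t=0$ and $\chi'(\zeta_t-1)=\chi'(\zeta_t-2)=0$, as required.

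Consider a simulated oracle that reports losses correctly, but drops the second term of (14) for coordinates still unrevealed after the request. It agrees with the true oracle on quiet requests. Its answers depend on an unrevealed $u_j$ only through the scalars $\langle u_j,\rho_R(v_j)\rangle$.

Let $M=o(D)$ bound the number of requests. Fix $j$, the random seed, and all other hidden vectors. In the simulation, orthonormalize the vectors $\rho_R(v_j)$ requested up to and including the request that reveals $j$, or until the end if none does. Each resulting vector $e_l$ is determined by the inner products of $u_j$ with $e_1,\dots,e_{l-1}$. Rotational invariance gives $\mathbb E\langle u_j,e_l\rangle^2\le1/(D-M)$.

By Markov's inequality and a union bound over $j$, some request fails to be quiet with probability at most

$$\frac{4JR^2M}{\nu^2(D-M)},$$

which is below $1/6$ for large $D$. With probability at least $1/2$, the true run therefore succeeds and has only quiet requests.

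On this event, (15) shows that link $T$ has been revealed. The total remaining mass is then below $\sigma T/2$. By (8),

$$\sum_{i\text{ revealed}}c_{n_i}\ge G\sum_{i\text{ revealed}}\sum_ta_{t,i}^2\ge\sigma GT/2.$$

Each upload reveals at most three items, all belonging to the uploading client. The uplink time on this event is thus at least $\sigma GT/6$. Averaging over the hidden vectors proves the lemma. □

### D. Rescaling

Replace $F_n(w)$ with

$$\frac{\epsilon^2L_0}{\epsilon_0^2L}\,F_n\Big(\frac{\epsilon_0L}{\epsilon L_0}\,w\Big).$$

These losses are $L$-smooth and have gap $O(T\epsilon^2/L)$. Their $\epsilon$-stationary points correspond exactly to the $\epsilon_0$-stationary points before rescaling. For $B\ge B_0$, Assumption 1 therefore permits both $T=1$ and some $T=\Omega(B)$. Applying Lemma 7 to the two schedules of Lemma 5 gives $\tau^\star=\Omega(C)$ and $\tau^\star=\Omega(\Gamma B)$, which proves Theorem 3. □

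## REFERENCES

[1] W. Xu, B. Liang, G. Boudreau, and H. Sokun, "Client sampling for communication-efficient distributed minimax optimization."

[2] M. Mohri, G. Sivek, and A. T. Suresh, "Agnostic federated learning," in *Proc. ICML*, 2019.

[3] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[4] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021.

[5] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[6] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps," *Math. Program.*, vol. 178, 2019.

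[7] Y. Deng, M. M. Kamani, and M. Mahdavi, "Distributionally robust federated averaging," in *Proc. NeurIPS*, 2020.

[8] H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang, "Communication-efficient agnostic federated learning via faster convergence and compression," arXiv:2609.36610, 2026.

[9] G. Lan and Z. Zhang, "Optimal methods for convex risk averse distributed optimization," arXiv:2203.05117, 2022.

[10] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," in *Proc. COLT*, 2021.

[11] E. Gladin, A. Popova, and G. Babinskii, "Sampled-max subgradient method for convex finite-max optimization," arXiv:2609.32872, 2026.

[12] W. Wu, H. Zhang, Q. Chen, C. Zhang *et al.*, "Matching randomized bounds for finite-sum nonconvex-concave optimization," arXiv:2610.16991, 2026.

[13] J. Zhang and L. Xiao, "Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization," arXiv:2004.04357, 2020.

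[14] Y. Wu and B. Grimmer, "Some unified theory for variance reduced prox-linear methods," arXiv:2412.15008, 2024.

[15] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.

[16] B. Luo, W. Xiao, S. Wang, J. Huang *et al.*, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," in *Proc. IEEE INFOCOM*, 2022.

[17] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, "Cost-aware learning," arXiv:2604.28020, 2026.

[18] X. Jiang, A. Rodomanov, and S. U. Stich, "Non-convex federated optimization under cost-aware client selection," arXiv:2512.05327, 2025.

[19] S. J. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola, "Stochastic variance reduction for nonconvex optimization," in *Proc. ICML*, 2016.

[20] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

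[21] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[22] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," arXiv:1604.05448, 2016.

[23] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[24] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[25] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, no. 1, 2019.
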